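\documentclass[11pt]{article}
\usepackage{amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\qed}{\hbox{\rule[-2pt]{3pt}{6pt}}}

\begin{document}

\title{A coin-tossing proof of the weak ergodicity theorem\\
of Nishimori and Inoue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Nishimori and
Inoue on simulated annealing in a finite state space with the
Tsallis--Stariolo acceptance probability of parameter $q>1$. The theorem
asserts weak ergodicity when the temperature decreases as $(t+2)^{-c}$
with $0<c\le (q-1)/R$. Here $R$ is the least number of steps within which
some state that is not a local maximum can be reached from everywhere.
One comparison with the initial transition matrix lets us run the process
by tossing coins, in such a way that $R$ successive heads erase the
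initial condition. Neither the coefficient of ergodicity nor any
ergodicity criterion is used.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Simulated annealing \cite{Kirkpatrick} looks for the minimum of a cost
function by a random walk whose uphill moves become rarer as a
temperature is lowered. If they become rare too soon, the walk may never
leave the valley in which it started. A basic requirement on the
annealing schedule is therefore weak ergodicity, the eventual loss of
memory of the initial condition.

For Boltzmann-type dynamics in a finite state space, Geman and Geman
\cite{Geman} showed that a temperature proportional to $1/\log t$, with a
large enough constant, meets this requirement. Mitra, Romeo and
Sangiovanni-Vincentelli \cite{Mitra} expressed a sufficient constant
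through a radius $R$ of the state space, and Anily and Federgruen
\cite{Anily} gave conditions for general acceptance probabilities.
Tsallis and Stariolo \cite{Tsallis} later proposed an acceptance
probability with a power-law tail, governed by a parameter $q$. Nishimori
and Inoue \cite[Theorem 3]{NI} proved that for $q>1$ it gives weak
ergodicity under a temperature proportional to $(t+2)^{-c}$, provided
that $0<c\le (q-1)/R$.

Their proof is the simplest earlier one known to us, and Morita and
Nishimori use the same method for quantum annealing \cite{MN1,MN2}. It
bounds the transition probabilities from below, with a separate
large-time argument for the diagonal elements. It then estimates the
coefficient of ergodicity of the $R$-step matrix and appeals to a general
criterion for weak ergodicity.

We prove the same theorem from two observations. First, the whole
transition matrix at time $t$, diagonal included, dominates a multiple of
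the matrix at time $0$. Second, each step can consequently be decided by
a coin which, on heads, applies one fixed map whose $R$th iterate is
constant. It only remains to see that a run of $R$ heads occurs.

Splitting a transition probability by a coin is a classical device. It
goes back to Doeblin \cite{Doeblin} and was developed by Athreya and Ney
\cite{AN} and Nummelin \cite{Nummelin}. Compositions of maps that become
constant underlie the method of Propp and Wilson \cite{PW}, and Douc,
Moulines and Rosenthal \cite{DMR} applied coupling to annealing in
continuous space. Gielis and Maes \cite{GM} also treated inhomogeneous
dynamics with applications to fast annealing; we have not been able to
compare their argument with ours. Our contribution is the use of the two
observations above to shorten the proof of \cite{NI}.

Section 2 contains the definitions, and section 3 the entire proof. In
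section 4 we note which properties of the acceptance probability were
needed. The last section compares the two proofs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inhomogeneous Markov chain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We work in the setting of \cite{NI}. Let $\mathcal S$ be a finite set of
states and $E$ a real function on it, the {\it cost function}. The {\it
generation probability} $P(x,y)$ is a stochastic matrix on $\mathcal S$,
and $y$ is a {\it neighbour} of $x$ if $P(x,y)>0$. The {\it transition
matrix} $G(t)$ at time $t=0,1,2,\ldots$ has the elements
\begin{equation}
 G(x,y;t)=
 \begin{cases}
  P(x,y)A(x,y;T(t)) & (x\ne y),\\
  1-\sum_{z\ne x}P(x,z)A(x,z;T(t)) & (x=y).
 \end{cases}
 \label{G}
\end{equation}
With $q>1$ and $\Delta(x,y)=\max\{E(y)-E(x),0\}$, the {\it acceptance
probability} is\footnote{In \cite{NI} this is written as $\min\{1,u\}$
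with $u=(1+(q-1)(E(y)-E(x))/T)^{1/(1-q)}$. For a downhill move the base
of this power can be negative. The proof in \cite{NI} takes every
downhill move to be accepted, as (\ref{A}) does.}
\begin{equation}
 A(x,y;T)=\left(\frac{T}{T+(q-1)\Delta(x,y)}\right)^{1/(q-1)},
 \label{A}
\end{equation}
and the {\it annealing schedule} is
\begin{equation}
 T(t)=\frac{b}{(t+2)^c}\qquad (b,c>0).
 \label{T}
\end{equation}

Let $d(y,x)$ be the least number of moves to a neighbour that lead from
$y$ to $x$. Let $\mathcal S_m$ be the set of {\it local maxima}, the
states with no neighbour of strictly higher cost. We put
\begin{equation}
 R=\min_{x\in\mathcal S-\mathcal S_m}\ \max_{y\in\mathcal S}\ d(y,x)
 \label{R}
\end{equation}
and fix a state $x^*\in\mathcal S-\mathcal S_m$ attaining the minimum. As
in \cite{NI}, it is understood that $\mathcal S-\mathcal S_m$ is not
empty and that $R$ is finite. The distance $d$ is taken to be symmetric
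in \cite{NI}, but we shall not need this.

Probability distributions on $\mathcal S$ are row vectors, with the norm
$\|p\|=\sum_x|p(x)|$. The evolution from time $s$ to time $t$ is given by
\begin{equation}
 G(s,t)=G(s)G(s+1)\cdots G(t-1).
 \label{Gst}
\end{equation}
The chain is {\it weakly ergodic} if, for every $s\ge 0$,
\begin{equation}
 \lim_{t\to\infty}\ \sup_{p,p'}\ \|pG(s,t)-p'G(s,t)\|=0,
\end{equation}
where $p$ and $p'$ range over all probability distributions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weak ergodicity}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Cooling reduces the probability of a move by at most a common factor, and
it never reduces the probability of staying. One inequality expresses
both facts.

\begin{Lemma}[Comparison with the initial step]\label{comparison}
For all $x,y\in\mathcal S$ and $t\ge 0$,
\begin{equation}
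 G(x,y;t)\ge\lambda_t\,G(x,y;0),\qquad
 \lambda_t=\left(\frac{T(t)}{T(0)}\right)^{1/(q-1)}.
\end{equation}
\end{Lemma}
{\it Proof}.

Since $T(t)\le T(0)$, replacing $T(t)$ by $T(0)$ in the denominator of
(\ref{A}) gives $A(x,y;T(t))\ge\lambda_tA(x,y;T(0))$. This settles the
case $x\ne y$. Since $A$ is non-decreasing in $T$, (\ref{G}) gives
$G(x,x;t)\ge G(x,x;0)\ge\lambda_tG(x,x;0)$.
\qed

\begin{Theorem}[Weak ergodicity \cite{NI}]\label{main}
Let $q>1$ and $0<c\le (q-1)/R$. Then the Markov chain of section 2 is
weakly ergodic for every $b>0$.
\end{Theorem}
{\it Proof}.

For $x\ne x^*$ let $f(x)$ be the next state on a shortest path from $x$
to $x^*$, and let $f(x^*)=x^*$. By (\ref{R}), $R$ applications of $f$
send every state to $x^*$.

Each transition $x\to f(x)$ has positive probability at time $0$. For
$x\ne x^*$ this holds because $f(x)$ is a neighbour of $x$ and $A>0$. For
$x=x^*$ it holds because a neighbour of higher cost can be generated and
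rejected. Thus $\eta=\min_xG(x,f(x);0)$ is positive. By Lemma
\ref{comparison} and the assumption on $c$,
\begin{equation}
 G(x,f(x);t)\ge\eta\left(\frac{2}{t+2}\right)^{c/(q-1)}
 \ge\frac{\eta}{(t+2)^{1/R}}\equiv\epsilon_t
\end{equation}
for all $x$ and $t$, where $0<\epsilon_t<1$. If $F$ is the stochastic
matrix with $F(x,f(x))=1$, we may therefore write
\begin{equation}
 G(t)=\epsilon_tF+(1-\epsilon_t)H(t)
 \label{split}
\end{equation}
with a stochastic matrix $H(t)$.

Now toss independent coins at the times $i=s,\ldots,t-1$, with
probability $\epsilon_i$ of heads. Take $F$ for heads and $H(i)$ for
tails, and let $M$ be the product of these matrices in order of time.
Substituting (\ref{split}) into (\ref{Gst}) shows that $G(s,t)$ is the
expectation value of $M$. If $R$ successive heads occur, $M$ contains the
factor $F^R$, which sends every distribution to the point mass at $x^*$.
Then $pM=p'M$ for all distributions $p,p'$. In any case
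$\|pM-p'M\|\le 2$, so that
\begin{equation}
 \|pG(s,t)-p'G(s,t)\|\le 2\Pr(\text{no run of $R$ heads}).
 \label{run}
\end{equation}

Form $n=\lfloor (t-s)/R\rfloor$ disjoint groups of $R$ successive tosses,
the $k$th ending at time $s+kR-1$. That group shows only heads with
probability at least $\epsilon_{s+kR-1}^R=\eta^R/(s+kR+1)$. By
independence,
\begin{equation}
 \Pr(\text{no run of $R$ heads})\le
 \prod_{k=1}^{n}\left(1-\frac{\eta^R}{s+kR+1}\right).
 \label{product}
\end{equation}
This bound does not depend on $p,p'$, and it tends to $0$ as
$t\to\infty$ because the harmonic series diverges.
\qed

\begin{flushleft}
{\it Remark 1.}
The proof also gives a rate. Use $1-u\le e^{-u}$ in (\ref{product}) and
bound the resulting sum from below by the integral over $1\le k\le n+1$.
Since $s+(n+1)R\ge t+1$, we obtain, under the assumptions of Theorem
\ref{main} and for all $t>s$,
\begin{equation}
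 \|pG(s,t)-p'G(s,t)\|\le 2\left(\frac{s+R+1}{t+2}\right)^{\eta^R/R}.
\end{equation}
\end{flushleft}
\begin{flushleft}
{\it Remark 2.}
It matters that $G(t)$ is compared with $G(0)$ rather than with $P$. The
matrix $P$ may be periodic, as it is for single spin flips, whereas
$G(0)$ already contains the rejections that let the walk wait at $x^*$.
\end{flushleft}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{More general transition probability}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Little of the forms (\ref{A}) and (\ref{T}) has been used. Keep the other
assumptions of section 2, and let $T(t)$ be positive and non-increasing.
Let $A(x,y;T)\in(0,1]$ be non-decreasing in $T$ and smaller than $1$
whenever $E(y)>E(x)$. The inequality of Lemma \ref{comparison} then holds
with the non-increasing sequence
\begin{equation}
 \lambda_t=\min_{P(x,y)>0}\frac{A(x,y;T(t))}{A(x,y;T(0))},
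\end{equation}
off the diagonal by definition and on it by the monotonicity of $A$. The
proof of Theorem \ref{main} applies with $\epsilon_t=\eta\lambda_t/2$,
and the $k$th group shows only heads with probability at least
$(\eta\lambda_{s+kR}/2)^R$. Since
$R\sum_{k\ge1}\lambda_{s+kR}^R\ge\sum_{t\ge s+R}\lambda_t^R$, the chain
is weakly ergodic whenever
\begin{equation}
 \sum_{t=0}^\infty\lambda_t^R=\infty .
\end{equation}

Conditions of this type are known from \cite{Anily}. For the Boltzmann
form $A=e^{-\Delta/T}$ we have $\lambda_t\ge e^{-L/T(t)}$, where $L$ is
the largest increase of the cost in one move. We thus also recover weak
ergodicity under the schedule $T(t)=\gamma/\log(t+2)$ with
$\gamma\ge RL$, as in \cite{Mitra}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We have proved the theorem of Nishimori and Inoue over its whole range of
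parameters, including the endpoint $c=(q-1)/R$. From \cite{Mitra,NI} we
have kept the idea of walking to $x^*$ and waiting there, and the final
appeal to the harmonic series. Two other parts of the earlier proof have
become unnecessary.

The first is the explicit lower bound on the transition probabilities.
In \cite{NI} it involves the smallest generation probability and the
largest change of the cost, and it treats uphill moves, downhill moves
and diagonal elements in turn. The diagonal bound comes from a limiting
argument and is obtained only beyond a threshold time. A second threshold
enters when the schedule is substituted. Lemma \ref{comparison} holds for
every element at every time, and its factor is exactly a power of $t+2$.
All that we need to know about the individual transitions $x\to f(x)$ is
that they are possible at time $0$.

The second is the coefficient of ergodicity, together with the criterion
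quoted without proof as Theorem 1 of \cite{NI}. The usual proof of that
criterion first shows that the coefficient controls the contraction of
the norm and is submultiplicative. Splitting single steps by the fixed
map $f$ avoids this theory, because (\ref{run}) rests only on the fact
that $f^R$ is constant.

Like the original theorem, Theorem \ref{main} concerns only the loss of
memory for $q>1$. It makes no assertion about $q<1$, about the existence
of a limiting distribution, or about concentration on the minima of the
cost function.

\end{document}
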